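# Separation Can Hurt a Mixture of Many Linear Regressions, but Only up to a Factor of log k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a mixture of $k$ linear regressions becomes easier when every pair of regression vectors is moved farther apart. We show that it can become much harder. For any $L=o(\log k)$, multiplying every pairwise distance by at least $L$ can take the best possible label accuracy from $0.99$ to $o(1)$. It can also take the local contraction factor of EM from $0.01$ to $1-o(1)$ and raise the Cramér–Rao bound by an unbounded factor. Our main result is that $\log k$ is the exact order of the threshold: expansion by $C\log k$ never lowers the accuracy, for any dimension, mixing weights and signal-to-noise ratio (SNR). We also determine the local rate of EM on each balanced instance, up to a sharp logarithm, from a sum of inverse distances. Finally, we confirm a conjecture of Kwon and Caramanis on Gaussian vectors conditioned on a union of $k$ slabs. The worst-case conditional variance is of order $\log\log k$.

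## 1 Introduction

The Expectation-Maximization (EM) algorithm fits a mixture by alternately guessing labels and refitting components, and it converges quickly when most labels can be guessed. Guarantees for EM therefore assume that the components are far apart. For a mixture of $k$ linear regressions (MLR), Kwon and Caramanis [1] prove local convergence when all pairwise distances are $\tilde\Omega(k)$ times the noise level. Their argument bounds the probability of confusing each pair of components by a decreasing function of its distance, and sums over pairs.

In this paper we ask whether the problem itself behaves as this bound does. *If every pairwise distance increases, does the mixture become easier? If not, how large an increase is enough?* We show that an increase by a factor of order $\log k$ is sufficient and, in the worst case, necessary.

### 1.1 Related Work

Separation conditions appear in the local analyses of EM and alternating minimization [1, 2, 3] and in the parameter-recovery algorithms of [4, 5]. Recent work gives polynomial-time density estimation and noiseless recovery without separation [6]. These results concern classes of instances, and we know of no theorem comparing two MLR instances through their distances. The closest discussion is in [7], where upper bounds and simulations for a federated model suggest that a larger maximum distance need not help EM.

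For spherical Gaussian mixtures, separation never hurts label recovery. The optimal accuracy is an integral of volumes of unions of balls. Such volumes are monotone under continuous expansions [8], and every expansion can be made continuous by doubling the dimension (see [9]). The analogue for entropy is proved in [10]. In MLR the balls become intervals centered at the coordinates of a Gaussian vector. In the limit of long equal intervals, monotonicity is the Sudakov–Fernique inequality [11].

The logarithm comes from geometric measure theory. Mattila [12] bounded the average projection length of a planar set from below by its inverse energy, and Córdoba [13] used a similar second-moment argument for Kakeya sets. Both lose a logarithm, and the loss is known to be necessary [14, 15, 16]. We borrow their second-moment method. Our examples adapt the digit constructions of Sawyer [17] and Keich [14], and the last one is in the spirit of Falconer's sets with prescribed projections [18]. The classical estimates hold in fixed dimension and up to constant factors, so they cannot say which of two accuracies is larger.

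### 1.2 Main Contribution

We prove a comparison inequality for the expected length of a union of intervals with Gaussian centers. It is dimension-free, allows arbitrary lengths, and loses no constant in its conclusion. The proof shows that, after a $\log k$ expansion, a lower bound involving only pairwise overlaps already matches the entire original length.

We then show that the factor is sharp. When the regression vectors lie on a line, all collisions occur on the same rare covariates. We bend the line so that each of its $\log k$ distance scales collides in a different range of directions, and then almost every sample is ambiguous.

## 2 Preliminaries

Let $\beta=(\beta_1,\dots,\beta_k)$ be vectors in $\mathbb R^d$, with $k\ge2$. A sample is
$$X\sim\mathcal N(0,I_d),\qquad Y=\langle X,\beta_Z\rangle+e .$$
The pair $(Z,e)$ is independent of $X$, and $\mathbb P(Z=j)=\pi_j$. Given $Z=j$, the noise has a density $f_j$ that is even and nonincreasing on $[0,\infty)$. The *standard model* has distinct $\beta_j$, weights $\pi_j=1/k$, and $f_j=\phi$, the standard normal density.

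Write $a_j=\langle X,\beta_j\rangle$. The largest probability with which $Z$ can be guessed from $(X,Y)$, knowing the parameters, is
$$\mathrm{acc}(\beta)=\mathbb E\int\max_j\pi_jf_j(y-a_j)\,dy .$$

### 2.1 The EM Algorithm

In the standard model, population EM with known weights updates $\theta$ by
$$w_j=\frac{\phi(Y-\langle X,\theta_j\rangle)}{\sum_l\phi(Y-\langle X,\theta_l\rangle)},\qquad \theta_j^+=\mathbb E[w_jXX^\top]^{-1}\,\mathbb E[w_jXY].$$
The step $\theta_j^+-\theta_j$ is $\mathbb E[w_jXX^\top]^{-1}$ times the $j$th block of the gradient of the expected log-likelihood. At $\theta=\beta$ this gradient vanishes and $\mathbb E[w_jXX^\top]=I/k$. The Jacobian there is therefore $J=I-k\mathcal I$, as in [19]. Here $\mathcal I$ is the Fisher information, the second-moment matrix of the score $(w_j(Y-a_j)X)_{j\le k}$.

The local contraction factor of EM is $\kappa(\beta)=\|J\|_{op}$. We write $\mathrm{cr}(\beta)=\operatorname{tr}(\mathcal I^{-1})/(k^2d)$ for the Cramér–Rao bound divided by its value with observed labels.

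### 2.2 Notations

Let $R_{ij}=\|\beta_i-\beta_j\|$ and $R_{min}=\min_{i\ne j}R_{ij}$. A configuration $\beta'$, possibly in another dimension, is an *$L$-expansion* of $\beta$ if $\|\beta_i'-\beta_j'\|\ge LR_{ij}$ for all $i,j$. The letter $g$ denotes a standard normal variable, and $C,c$ denote positive universal constants that may change between lines. For numbers $(m_j)$ we write $m(T)=\sum_{j\in T}m_j$.

For $T\subseteq[k]$ let $W(T)=\mathbb E[\max_Ta_j-\min_Ta_j]$. We use the standard estimate
$$W(T)\le C\operatorname{diam}(T)\sqrt{\log k}.\tag{1}$$
We also use Fernique's majorizing measure bound [11, Chapter 11]: for every probability measure $\nu$ on $T$,
$$W(T)\le C\max_{j\in T}\int_0^{\operatorname{diam}T}\sqrt{\log\frac1{\nu\{l:R_{jl}\le u\}}}\,du.\tag{2}$$

## 3 Main Results

We state the comparison theorem first, followed by the matching example.

**Theorem 3.1.** *There is a universal $C_0$ such that, for any weights and noise densities as above, every $(C_0\log k)$-expansion $\beta'$ of $\beta$ satisfies*
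$$\mathrm{acc}(\beta')\ge\mathrm{acc}(\beta).$$

**Theorem 3.2.** *For all sufficiently large $k$ and all $L\ge1$, the standard model in $\mathbb R^2$ has a configuration $\beta$ and an $L$-expansion $\beta'$ with*
$$\mathrm{acc}(\beta)\ge0.99,\qquad\kappa(\beta)\le0.01,\qquad\mathrm{cr}(\beta)\le1.02,$$
$$\mathrm{acc}(\beta')\le\frac{CL}{\log k},\qquad\kappa(\beta')\ge1-\frac{CL}{\log k},\qquad\mathrm{cr}(\beta')\ge\frac{\log k}{CL}.$$

The same logarithm limits what the distances can tell us about EM.

**Theorem 3.3.** *In the standard model with $d\ge2$, let $U=\max_i\sum_{j\ne i}1/R_{ij}$. There are universal $c_0,C>0$ such that*
$$c_0\min\{1,\,U/\log k\}\le\kappa(\beta)\le CU .$$
*Both bounds are attained up to constants. In particular, if $\kappa(\beta)<c_0$, every $L$-expansion satisfies $\kappa(\beta')\le C(\log k/L)\,\kappa(\beta)$.*

**Remark 1 (SNR needed for a constant rate).** By a volume comparison, the $N$th nearest neighbor of $\beta_i$ is at distance at least $R_{min}N^{1/d}/3$. Hence $\kappa\le1/2$ once $R_{min}\ge Ck^{1-1/d}$, compared with $Ck\log^2k$ in [1]. Our statement concerns only the asymptotic population rate, whereas [1] also gives an initialization radius and a sample bound.

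The ambiguous covariates form a union of symmetric slabs $\{x:|\langle x,u_j\rangle|\le\alpha_j\}$. Appendix A of [1] bounds the moments of $\langle X,s\rangle$ given such a union, with a prefactor $k$, and deduces a second moment of $O(\log k)$. The authors conjecture that the prefactor is suboptimal. It is, although it cannot be made constant.

**Theorem 3.4.** *Let $B$ be a union of $k\ge3$ symmetric slabs of positive width in any dimension, and let $\|s\|=1$. Then*
$$\mathbb E\big[e^{\langle X,s\rangle^2/4}\,\big|\,X\in B\big]\le C\log^{3/2}k,\qquad\mathbb E\big[\langle X,s\rangle^2\,\big|\,X\in B\big]\le C\log\log k .$$
*For all large $k$, some $B$ and $s$ give a conditional second moment of at least $c\log\log k$.*

**Discussion of Main Results.** An $L$-expansion can also be viewed as a $1$-expansion together with an $L$-fold reduction of the noise. Theorem 3.2 thus says that a configuration with larger distances *and* much less noise can be far worse for clustering, optimization and estimation. Theorem 3.1 assumes no minimum separation, and covers accuracies near $1$ as well as near chance. Its counterpart for EM, Theorem 3.3, requires the original rate to be below a constant.

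## 4 Analysis of Label Recovery

Theorem 3.1 follows from a statement about intervals.

**Theorem 4.1.** *Fix $\ell_1,\dots,\ell_k\ge0$. Let $I_j$ be the interval of length $\ell_j$ centered at $a_j$, and let $F(\beta)=\mathbb E|\bigcup_jI_j|$. Every $(C_0\log k)$-expansion satisfies $F(\beta')\ge F(\beta)$.*

We may discard intervals of length zero. If $\beta_i=\beta_j$, we may discard the shorter interval, since this preserves $F(\beta)$ and cannot increase $F(\beta')$. So assume that the $\beta_j$ are distinct and that $\ell_1\ge\ell_2\ge\cdots>0$. Below, $k$ serves only as an upper bound on their number. Set
$$\eta=\frac1{A\log k},\qquad L=A^2\log k,$$
where $A$ is a large universal constant. The constants $C$ below do not depend on $A$.

### 4.1 Bounding the expanded configuration

Let $K_{ij}(R)$ be the expected overlap of intervals of lengths $\ell_i,\ell_j$ whose centers differ by $Rg$. It is nonincreasing in $R$. The overlap integrates to $\ell_i\ell_j$ over all shifts, so
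$$K_{ij}(R)\le\min\{\ell_i,\ \ell_j,\ \ell_i\ell_j/R\}.\tag{3}$$
For $t\in[0,1]^k$ we have $1-\prod_j(1-t_j)\ge\sum_jt_j-\sum_{i<j}t_it_j$. Take $t_j$ to be $q_j$ times the indicator of the $j$th interval of $\beta'$, and integrate. For every $L$-expansion and every $q\in[0,1]^k$ this gives
$$F(\beta')\ge\Psi(q):=\sum_jq_j\ell_j-\sum_{i<j}q_iq_jK_{ij}(LR_{ij}).\tag{4}$$

### 4.2 Bounding the original configuration

Let $V_j=I_j\setminus\bigcup_{i<j}I_i$ and $m_j=\mathbb E|V_j|$, so that $F(\beta)=\sum_jm_j$. If $i=\min T$, all intervals indexed by $T$ lie in $[\min_Ta_j-\ell_i/2,\ \max_Ta_j+\ell_i/2]$. Removing $I_i$ gives
$$m(T\setminus\{i\})\le W(T).\tag{5}$$

We divide the indices into three classes.

- The *exposed* indices are $P=\{j:m_j\ge\ell_j/4\}$.
- An index $j\notin P$ is *shadowed* if $R_{ij}\le\eta\ell_i$ for some $i\in P$ with $i<j$. Assign it to one such $i$. Let $S_i$ be the set assigned to $i$, and $S=\bigcup_iS_i$.
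- The remaining indices are *crowded* and form the set $Q$.

Put $D=\ell(P)-m(P)$ and $M=m(Q)$. The following lemmas are proved in Appendix A. The first bounds the pairwise overlap estimates by the length $D$ that is actually lost.

**Lemma 4.2.** *If $j\in P$ and $i<j$, then $\ell_i\le8R_{ij}$. Moreover,*
$$\mathcal E:=\sum_{u<v\text{ in }P}\frac{\ell_u\ell_v}{R_{uv}}\le CD\log k,$$
*and for each $u\in Q$,*
$$\sum_{v\in P}\frac{\ell_u\ell_v}{R_{uv}}\le C\ell_u(\log k+\eta^{-1})+CD/k .$$

The second uses (2), because applying (1) at each scale would cost $\log^{3/2}k$.

**Lemma 4.3.** *The sum of $m_im_j/R_{ij}$ over $i<j$ in $Q$ with $R_{ij}>\eta\ell_i$ is at most $C(\log k+\eta^{-1})M$.*

The third says that, after expansion, one member of $S_i$ makes up for all of them.

**Lemma 4.4.** *If $A$ is large enough, each nonempty $S_i$ contains an index $i^*$ with $\ell_{i^*}-K_{ii^*}(LR_{ii^*})\ge4m(S_i)$.*

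*Proof of Theorem 4.1.* We use (4) twice.

First take $q_j=1$ on $P$, $q_j=4m_j/\ell_j<1$ on $Q$, and $q_j=0$ on $S$. The linear part of $\Psi$ is $\ell(P)+4M$. By (3) and Lemma 4.2, pairs within $P$ cost at most $CD/A^2$, and pairs between $P$ and $Q$ cost at most $C(M+D)/A$. By Lemma 4.3, pairs $i<j$ in $Q$ with $R_{ij}>\eta\ell_i$ cost at most $CM/A$. For the other pairs in $Q$, we use $K_{ij}\le\ell_j$, (5) and (1) to bound the cost by
$$\sum_{i\in Q}4q_i\,m\big(\{j\in Q:j>i,\ R_{ij}\le\eta\ell_i\}\big)\le C\eta\sqrt{\log k}\sum_{i\in Q}q_i\ell_i\le CM/A .$$
For large $A$ it follows that
$$F(\beta')\ge\ell(P)-D+2M=m(P)+2m(Q).\tag{6}$$

Next take $q_j=1$ on $P$ and on the indices $i^*$, and $q_j=0$ elsewhere. For $u<v$ in $P$, the distance from $\{\beta_u,\beta_{u^*}\}$ to $\{\beta_v,\beta_{v^*}\}$ is at least $R_{uv}-2\eta\ell_u\ge R_{uv}/2$. The at most four corresponding pairs therefore cost at most $8\ell_u\ell_v/(LR_{uv})$. By Lemmas 4.2 and 4.4, for large $A$,
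$$F(\beta')\ge\ell(P)+4m(S)-8\mathcal E/L\ge m(P)+2m(S).\tag{7}$$
Averaging (6) and (7) gives $F(\beta')\ge F(\beta)$, with $C_0=A^2$. ∎

*Proof of Theorem 3.1.* We have
$$\mathrm{acc}(\beta)=\int_0^\infty\mathbb E\Big|\bigcup_j\{y:\pi_jf_j(y-a_j)>t\}\Big|\,dt .$$
Each set in the union is a bounded, possibly empty, interval centered at $a_j$, whose length does not depend on $\beta$. Apply Theorem 4.1 for each $t$. ∎

## 5 Analysis of Population EM

We now work in the standard model, with the weights $w_j$ evaluated at $\beta$. The following lemma is proved in Appendix B.1, and is also used for Lemma 4.2.

**Lemma 5.1.** *If $B$ is a finite union of symmetric slabs, then $\mathbb P(X\in\lambda B)\le\lambda\,\mathbb P(X\in B)$ for all $\lambda\ge1$.*

### 5.1 Bounding the contraction factor

For $v=(v_1,\dots,v_k)$ put $s_j=(Y-a_j)\langle X,v_j\rangle$. Since $w_j$ is the posterior probability of label $j$, we have $k\,\mathbb E\sum_jw_js_j^2=\|v\|^2$. Hence
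$$v^\top Jv=k\,\mathbb E\sum_{i<j}w_iw_j(s_i-s_j)^2\le2k\,\mathbb E\sum_jw_j(1-w_j)s_j^2 .$$
Thus $J\succeq0$, and its diagonal blocks are $H_j=\mathbb E[\omega_j(X)XX^\top]$, where $\omega_j(X)=\mathbb E[(1-w_j)e^2\mid X,Z=j]$. The inequality gives
$$\max_j\|H_j\|_{op}\le\kappa\le2\max_j\|H_j\|_{op}.\tag{8}$$
Now $w_l\le\sqrt{\phi(Y-a_l)/\phi(Y-a_j)}$ and $\int y^2\sqrt{\phi(y)\phi(y+t)}\,dy=(1+t^2/4)\exp(-t^2/8)$. Therefore
$$\omega_j(X)\le\min\Big\{1,\ C\sum_{l\ne j}\exp\big(-(a_j-a_l)^2/16\big)\Big\}.\tag{9}$$

*Proof of the inequalities in Theorem 3.3.* Write $a_j-a_l=R_{jl}g$. For a unit vector $s$ we have $\mathbb E[\langle X,s\rangle^2\mid g]\le1+g^2$, and $(1+t^2)\phi(t)$ is bounded. So the $l$th term of (9) contributes at most $C/R_{jl}$ to $s^\top H_js$. This gives $\kappa\le CU$.

For the lower bound, let
$$B_j=\{x:|\langle x,\beta_l-\beta_j\rangle|\le1\text{ for some }l\ne j\},\qquad p=\max_j\mathbb P(X\in B_j).$$
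If $Z=j$, $X\in B_j$ and $|e|\le1$, then $w_j\le1/(1+\exp(-2))$. Thus $\omega_j\ge c$ on $B_j$. By a change of variables, Lemma 5.1 reads
$$\lambda^d\,\mathbb E\big[\exp(-(\lambda^2-1)\|X\|^2/2)\,1_{B_j}\big]\le\lambda\,\mathbb P(X\in B_j).$$
Differentiating at $\lambda=1$ gives $\mathbb E[\|X\|^21_{B_j}]\ge(d-1)\mathbb P(X\in B_j)$. Since $\|H_j\|_{op}\ge\operatorname{tr}(H_j)/d$ and $d\ge2$,
$$\kappa\ge cp.\tag{10}$$

It remains to show that $U\le Cp\log k$ when $p\le1/2$. In that case $\mathbb P(R_{min}|g|\le1)\le p$ gives $R_{min}\ge c/p$. By Lemma 5.1, each $a_j$ is farther than $1/(2p)$ from all the others with probability at least $1/2$. If $R_{ij}\le\rho$, then $|a_j-a_i|\le3\rho$ with probability at least $8/9$. An interval of length $6\rho$ contains at most $12p\rho+1$ such isolated points, so
$$\#\{j:R_{ij}\le\rho\}\le3(12p\rho+1)\le Cp\rho\qquad(\rho\ge R_{min}).$$
The $N$th nearest neighbor of $\beta_i$ is therefore at distance at least $cN/p$. Summing the reciprocals gives $U\le Cp\log k$. ∎

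### 5.2 A line and its expansion

Index the components by $j=0,\dots,k-1$, and let $n=\lceil\log_2k\rceil$. Identify $\mathbb R^2$ with $\mathbb C$. We read the binary digits of $j$ in a complex base:
$$j=\sum_{l<n}\epsilon_l2^l,\qquad\zeta_j=\sum_{l<n}\epsilon_lz^l,\qquad z=2\exp(\mathrm i\pi/n).$$

**Lemma 5.2.** *For large $k$, $|\zeta_j-\zeta_{j'}|\ge|j-j'|/3$ for all $j,j'$. If $f\ge0$ is even and nonincreasing on $[0,\infty)$, then for every $t>0$,*
$$\frac1k\,\mathbb E\Big[\int\max_jf(y-t\langle X,\zeta_j\rangle)\,dy\ \Big|\ \|X\|\Big]\le\frac2n\Big(2\pi t\|X\|f(0)+\int f\Big).\tag{11}$$

*Proof.* Let $j>j'$. Let $h$ be their highest differing digit, and let $\delta_l\in\{0,\pm1\}$ be the differences of their digits. Then
$$j-j'=1+\sum_{l<h}2^l(1+\delta_l),$$
while projecting on the direction of $z^h$ gives
$$|\zeta_j-\zeta_{j'}|\ge\Lambda:=1+\sum_{l<h}2^l\Big(1+\delta_l\cos\frac{\pi(h-l)}n\Big).$$
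All summands are nonnegative. When $h-l\le n/2$, a summand of the first sum is at most twice the corresponding summand of the second. The other summands of the first sum total at most $4\cdot2^{h-n/2}$. If there are any, then $h\ge1$ and $\Lambda\ge2^{h-1}(1-\cos(\pi/n))\ge2^h/n^2$. So $j-j'\le3\Lambda$ once $2^{n/2}\ge4n^2$.

For (11), define $h\in\{1,\dots,n\}$ by requiring that the line $X^\perp$ have angle in $[\pi(h-1)/n,\pi h/n)$. This $h$ is uniform and independent of $\|X\|$, and
$$\sum_{l<h}|\langle X,z^l\rangle|\le\frac{\pi\|X\|}n\sum_{l<h}2^l(h-l)\le\frac{2\pi\|X\|\,2^h}n .$$
Group the points by their digits in positions $l\ge h$. There are at most $2^{n-h}$ groups, so the $r$-neighborhood of $\{t\langle X,\zeta_j\rangle\}_j$ has length at most $2^n(2\pi t\|X\|/n+2r2^{-h})$. Its average over $h$ is at most $(2^n/n)(2\pi t\|X\|+2r)$. Integrate over the level sets of $f$ and use $2^n\le2k$. ∎

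*Proof of Theorem 3.2.* Take $\beta_j=(Rj,0)$ for a large constant $R$. Choosing the $a_j$ nearest to $Y$ errs with probability at most $\mathbb P(|e|\ge R|X_1|/2)\le C/R$. By (9), $\omega_j\le C\exp(-R^2X_1^2/16)$, so (8) gives $\kappa(\beta)\le C/R$. Since $\mathrm{cr}\le1/(1-\kappa)$, the claims about $\beta$ follow.

Take $\beta'_j=t\zeta_j$ with $t=3LR$. This is an $L$-expansion, and (11) with $f=\phi$ gives $\mathrm{acc}(\beta')\le Ct/n$. With $y_j=y-\langle X,\beta_j'\rangle$, the Fisher information satisfies
$$\operatorname{tr}\mathcal I=\frac1k\,\mathbb E\Big[\|X\|^2\int\frac{\sum_jy_j^2\phi(y_j)^2}{\sum_j\phi(y_j)}\,dy\Big]\le\frac1k\,\mathbb E\Big[\|X\|^2\int\max_jy_j^2\phi(y_j)\,dy\Big]\le\frac{Ct}n .$$
The last step is (11) with $f(y)=C\exp(-y^2/4)$. As $\mathcal I$ has $2k$ eigenvalues, $1-\kappa(\beta')\le\operatorname{tr}(\mathcal I)/2$ and $\mathrm{cr}(\beta')\ge2/\operatorname{tr}\mathcal I$. ∎

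*Sharpness in Theorem 3.3.* The line has $U\asymp(\log k)/R$ and $\kappa\le C/R$, so it attains the lower bound.

For the upper bound, choosing the nearest $a_j$ shows that $\mathrm{acc}\ge(1-p)\,\mathbb P(|e|\le1/2)$. So (11) forces $p\ge1/2$ for the configuration $t_0\zeta$, where $t_0=c\log k$ with $c$ small and $k$ large. For $t\ge t_0$, Lemma 5.1 and (10) then give $\kappa(t\zeta)\ge c(\log k)/t$, while Lemma 5.2 gives $U\le C(\log k)/t$. ∎

## 6 Conclusion and Future Works

Pairwise distances order mixtures of linear regressions by label accuracy once they are compared with a margin of $C\log k$, and no margin of smaller order suffices. The same margin governs the local rate of EM when that rate is below a constant.

We have not determined the margin for the Fisher information when $\kappa$ is close to $1$. It would also be interesting to know how the margin changes when several samples share a label. Finally, the conjecture in [1] also concerns unions of wedges $\{|\langle x,u_j\rangle|\le|\langle x,v\rangle|\}$, which Theorem 3.4 does not cover.

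## Appendix A. Proofs for Label Recovery

For $i<j$, put $b=(\ell_i-\ell_j)/2$. Since $b+\ell_j\ge\ell_i/2$,
$$|I_j\setminus I_i|=\min\{\ell_j,\ (|a_i-a_j|-b)_+\}\le\frac{2\ell_j}{\ell_i}|a_i-a_j|.\tag{12}$$

### A.1 Proof of Lemma 4.2

For $j\in P$ and $i<j$, (12) gives $\ell_j/4\le m_j\le2\ell_jR_{ij}/\ell_i$. Hence $\ell_i\le8R_{ij}$.

Let $p_j=\mathbb P(a_j\in\bigcup_{i<j}I_i)$. On this event at least half of $I_j$ is covered by an earlier interval, so
$$\sum_{j\in P}p_j\ell_j\le2D.\tag{13}$$
For $j\in P$ and $i<j$ we have $p_j\ge\mathbb P(R_{ij}|g|\le\ell_i/2)$ and $\ell_i/R_{ij}\le8$. Thus there is a universal $C_1\ge16$ with
$$\ell_i\le C_1p_jR_{ij},\qquad\text{and hence}\qquad\ell_i\ell_j/R_{ij}\le2C_1D.\tag{14}$$

**Claim.** *Let $u$ be any index and let $p\in(0,1]$. Suppose that $T\subseteq P\setminus\{u\}$, and that every $v\in T$ has $p_v\le p$ and $\max(\ell_u,\ell_v)\le C_1pR_{uv}$. Then*
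$$\sum_{v\in T}\frac{\ell_u\ell_v}{R_{uv}}\le Cp\,\ell_u\log k+CD/k .$$

*Proof.* Let $T_\rho=\{v\in T:R_{uv}\le\rho\}$. We first show that
$$\ell(T_\rho)\le Cp\rho.\tag{15}$$
Each $v\in T_\rho$ has $\ell_v\le C_1p\rho$, and satisfies $|a_v-a_u|\le3\rho$ with probability at least $8/9$.

Suppose $p\ge1/4$. Each of the disjoint sets $V_v$ places expected length at least $\ell_v/4-\ell_v/9$ in the interval of length $6\rho+C_1p\rho$ centered at $a_u$. This gives (15).

Suppose $p<1/4$. Let $t=1/(4p)$, and let $\tilde I_i$ be the interval of length $t\ell_i$ centered at $a_i$. The event defining $p_v$ is a union of symmetric slabs. By Lemma 5.1 with $\lambda=2t$, with probability at least $1/2$ we have $|a_i-a_v|>t\ell_i$ for all $i<v$. In that case $\tilde I_v$ misses every earlier $\tilde I_i$. Counting the length of these disjoint intervals near $a_u$ gives
$$(1/2-1/9)\,t\,\ell(T_\rho)\le6\rho+tC_1p\rho,$$
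which is again (15).

Now consider the $v\in T$ with $\ell_v\le k^2\ell_u$. All have $R_{uv}\ge\ell_u/(C_1p)$. By (15), each dyadic range of $R_{uv}$ contributes at most $Cp$ to $\sum\ell_v/R_{uv}$. There are $O(\log k)$ ranges below $k^3\ell_u/p$, and all larger distances together contribute at most $p$.

For the $v\in T$ with $\ell_v>k^2\ell_u$, put $x_v=\ell_v/R_{uv}\le C_1p$. If there are at least two, let $v$ and $v'$ have the largest and second largest values. The triangle inequality gives $R_{vv'}\le2\max(\ell_v,\ell_{v'})/x_{v'}$. So by (14),
$$k^2\ell_ux_{v'}\le2\ell_v\ell_{v'}/R_{vv'}\le4C_1D .$$
These indices therefore contribute at most $C_1p\ell_u+4C_1D/k$ to the sum in the claim. ∎

To bound $\mathcal E$, apply the claim to each $u\in P$ with $p=p_u$ and $T=\{v\in P\setminus\{u\}:p_v\le p_u\}$. Its hypothesis holds by (14), which also shows that $T$ is empty if $p_u=0$. Every pair is counted at least once, and (13) gives $\mathcal E\le CD\log k$.

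For $u\in Q$, apply the claim with $p=1$ and $T=\{v\in P:\max(\ell_u,\ell_v)\le16R_{uv}\}$. By the first assertion of the lemma, any $v\in P\setminus T$ has $v<u$, and so $R_{uv}<\ell_v/16$. Two such indices $v<v'$ would have $R_{vv'}<\ell_v/8$, which is impossible. Since $u$ is not shadowed, the one possible exception has $R_{uv}>\eta\ell_v$ and contributes at most $\ell_u/\eta$. ∎

### A.2 Proof of Lemma 4.3

Discard the indices of $Q$ with $m_j=0$. Define
$$M_j(u)=m(\{l\in Q:R_{jl}\le u\}),\qquad G_j(t)=m_j+\int_0^t\sqrt{\log\frac{M_j(3t)}{M_j(u)}}\,du .$$
Fix $i\in Q$ and $t>0$, and let $T=\{j\in Q:R_{ij}\le t,\ G_j(t)\le G_i(t)\}$. Normalize $m$ on $\{l\in Q:R_{il}\le2t\}$, and move each atom to a nearest point of $T$. Call the resulting probability measure $\nu$.

For $j\in T$ and $u\le t$, every atom within distance $u$ of $\beta_j$ is included and lands within distance $2u$ of $\beta_j$. Also $M_i(2t)\le M_j(3t)$. Hence $\nu\{l:R_{jl}\le2u\}\ge M_j(u)/M_j(3t)$. Since $\operatorname{diam}T\le2t$, (2) and (5) give
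$$m(T)\le\max_{j\in T}m_j+W(T)\le CG_i(t).$$

Let $N(t)$ be the sum of $m_im_j$ over the pairs in the lemma with $R_{ij}\le t$. Such pairs satisfy $\eta\max(m_i,m_j)\le t$. Charging each pair to the member with the larger $G$ gives
$$N(t)\le C\sum_{i:\ \eta m_i\le t}m_iG_i(t).$$
Also $N(t)\le M^2$. The sum in the lemma is therefore
$$\int_0^\infty\frac{N(t)}{t^2}\,dt\le M+C\sum_im_i\int_{\eta m_i}^M\frac{G_i(t)}{t^2}\,dt .$$
The step function $\log M_i(\cdot)$ increases from $\log m_i$ to $\log M$. Summing over its jumps shows that, for $0<s<1$,
$$\int_0^\infty\log\frac{M_i(3t)}{M_i(st)}\,\frac{dt}t=\log\frac3s\,\log\frac M{m_i}.$$
Substituting $u=st$ and using $\sqrt x\le1+x$, we obtain
$$\int_{\eta m_i}^M\frac{G_i(t)}{t^2}\,dt\le\frac1\eta+\log\frac M{\eta m_i}+C\log\frac M{m_i}.$$
The entropy bound $\sum_im_i\log(M/m_i)\le M\log k$ completes the proof. ∎

### A.3 Proof of Lemma 4.4

For $j\in S_i$ let $b_j=(\ell_i-\ell_j)/2$. By (12),
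$$h_j(R):=\ell_j-K_{ij}(R)=\int_{b_j}^{b_j+\ell_j}\mathbb P(R|g|>t)\,dt .$$
Let $h=\max_{j\in S_i}h_j(LR_{ij})$ and $\tau=\sqrt{(8/3)\log(8k)}$.

Suppose $b_j\ge\tau R_{ij}$. The inequality $\mathbb P(|g|>x)\le\exp(-3x^2/8)\,\mathbb P(|g|>x/2)$ gives
$$m_j\le h_j(R_{ij})\le h_j(2R_{ij})/(8k)\le h/(8k).$$
These indices have total mass at most $h/8$.

If other indices remain, let $j$ be the one with the largest distance $\rho=R_{ij}$. By (5) and (1), their total mass is at most $C\rho\sqrt{\log k}$. On the other hand, $b_j<\tau\rho$ and $b_j+\ell_j\ge\ell_i/2\ge\rho/(2\eta)$. Since $L\ge1/(2\eta)$,
$$h\ge h_j(L\rho)\ge\mathbb P(|g|>1)\Big(\frac{A\log k}2-\tau\Big)\rho .$$
For large $A$ this is at least eight times their mass. Hence $m(S_i)\le h/4$. ∎

## Appendix B. Proofs for Unions of Slabs

### B.1 Proof of Lemma 5.1

Write $B=\bigcup_j\{x:|\langle x,u_j\rangle|\le1\}$ with $0<\|u_1\|\le\|u_2\|\le\cdots$. Then $\lambda B$ is the disjoint union of the sets
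$$A_j(\lambda)=\{x:|\langle x,u_j\rangle|\le\lambda,\ \ |\langle x,u_l\rangle|>\lambda\text{ for all }l<j\}.$$
Consider the linear map that divides the component of $x$ along $u_j$ by $\lambda$. It moves a point of $A_j(\lambda)$ by at most $(\lambda-1)/\|u_j\|$, so it changes $\langle x,u_l\rangle$ by at most $\lambda-1$ for $l<j$. It therefore maps $A_j(\lambda)$ into $A_j(1)$. Its determinant is $1/\lambda$, and it does not decrease the Gaussian density. Hence $\mathbb P(X\in A_j(\lambda))\le\lambda\,\mathbb P(X\in A_j(1))$. Sum over $j$. ∎

### B.2 Upper bound in Theorem 3.4

Let $\tilde X\sim\mathcal N(0,I+ss^\top)$. Its density relative to that of $X$ is $\exp(\langle x,s\rangle^2/4)/\sqrt2$. It suffices to prove
$$\mu:=\mathbb P(\tilde X\in B)\le C\log^{3/2}k\cdot\mathbb P(X\in B),$$
since the second-moment bound then follows from Jensen's inequality.

Write the slabs as $B_j=\{|\langle x,u_j\rangle|\le\alpha_j\}$ with $\|u_j\|=1$ and $\alpha_1\ge\alpha_2\ge\cdots$. We may assume $\alpha_1\le1$, as otherwise $\mathbb P(X\in B)\ge1/2$. Let
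$$\mu_j=\mathbb P\Big(\tilde X\in B_j\setminus\bigcup_{i<j}B_i\Big)\le\alpha_j,\qquad d_{ij}=\min_\pm\|u_i\pm u_j\|.$$
We claim that for $\rho\ge\alpha_i$,
$$\sum_{j\ge i,\ d_{ij}\le\rho}\mu_j\le C\rho\sqrt{\log k}.\tag{16}$$
We may assume $\rho\le1/4$, and choose signs so that $\|u_j-u_i\|\le\rho$ for the indices in the sum. With $G_j=\langle\tilde X,u_j\rangle$, write $G_j=(1+c_j)G_i+\xi_j$, where the vector $(\xi_j)$ is independent of $G_i$. Both $|c_j|$ and the standard deviation of $\xi_j$ are at most $\sqrt2\rho$. If $|G_j|\le\alpha_j$ for some such $j$, then $|G_i|\le2(\rho+\max_j|\xi_j|)$. By independence, this has probability at most $C\rho\sqrt{\log k}$, which proves (16).

For $i\le j$ we have $\mathbb P(X\in B_j)\ge c\alpha_j$ and $\mathbb P(X\in B_i\cap B_j)\le C\alpha_i\alpha_j/\max(\alpha_i,d_{ij})$. The function $\psi=\sum_j\mu_j1_{B_j}/\mathbb P(X\in B_j)$ is supported on $B$ and has $\mathbb E\psi(X)=\mu$. Moreover,
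$$\mathbb E\psi(X)^2\le C\sum_i\mu_i\sum_{j\ge i}\frac{\mu_j}{\max(\alpha_i,d_{ij})}\le C\sqrt{\log k}\sum_i\mu_i\Big(1+\log\frac\mu{\mu_i}\Big)\le C\mu\log^{3/2}k .$$
The middle step applies (16) on the dyadic ranges between $\alpha_i\ge\mu_i$ and $\mu$; denominators above $\mu$ contribute at most $1$ to the inner sum. Finally, Cauchy–Schwarz gives $\mathbb P(X\in B)\ge\mu^2/\mathbb E\psi(X)^2$. ∎

### B.3 Lower bound in Theorem 3.4

Fix an integer $r\ge1$ and a small universal $\delta>0$, and let $N=\lceil\delta^{-r}\rceil$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^r$. Define a path $c_0,\dots,c_{n-1}\in\mathbb R^r$ that stays at $0$ for $l\le N$. For each $i\le r$ in turn, it then travels
$$0\to\sqrt r\,\mathbf e_i\to-\sqrt r\,\mathbf e_i\to0$$
in steps of length $\sqrt r/N$. Thus $n\le6rN$.

For $\epsilon\in\{0,1\}^n$ let $b_\epsilon=\sum_l\epsilon_l2^l(1,c_l)\in\mathbb R^{1+r}$. Let $x=(x_0,x')$ be standard Gaussian in $\mathbb R^{1+r}$, and put $\lambda_l=x_0+\langle x',c_l\rangle$. Then $\langle x,b_\epsilon\rangle=\sum_l\epsilon_l2^l\lambda_l$. Define
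$$\Lambda(x)=2^{-n}\Big|\bigcup_\epsilon\big[\langle x,b_\epsilon\rangle-1,\ \langle x,b_\epsilon\rangle+1\big]\Big|\le2 .$$

*Small $x_0$.* Suppose $|x_0|\le\delta\sqrt r$ and $\|x'\|_\infty>\delta$. The sequence $\lambda_l$ moves in steps of at most $\gamma=\sqrt r\|x'\|_\infty/N$ and takes both signs after time $N$. So $|\lambda_h|\le\gamma$ for some $h\ge N$, and $\sum_{l<h}2^l|\lambda_l|\le2^{h+2}\gamma$. Grouping strings by their digits in positions $l\ge h$ gives $\Lambda\le4\gamma+2^{1-N}$. Since $\mathbb P(\|x'\|_\infty\le\delta)\le\delta^r$ and $\mathbb E\|x'\|_\infty\le\sqrt r$,
$$\mathbb E\big[\Lambda;\ |x_0|\le\delta\sqrt r\big]\le2\delta^r+4r/N+2^{1-N}\le8r\delta^r.\tag{17}$$

*Large $x_0$.* Suppose $x_0\ge2\sqrt r$ and $\|x'\|_\infty\le1$, an event of probability at least $\exp(-Cr)$. Then $\lambda_l/\sqrt r$ is at least $1$ and moves in steps of at most $1/N$. Choose an integer $q$ with $N/4<2^q\le N/2$, and consider the strings with no $q$ consecutive zeros. By Harris's inequality (increasing events are positively correlated under a product measure), their proportion is at least $(1-2^{-q})^n\ge\exp(-48r)$.

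Take two such strings $\epsilon,\epsilon'$ whose highest differing digit is $h$, with $\epsilon_h=1$. Then
$$\frac{\langle x,b_\epsilon-b_{\epsilon'}\rangle}{\sqrt r}\ge\frac{2^h\lambda_h-\sum_{l<h}2^l\lambda_l}{\sqrt r}+\sum_{l<h}\epsilon_l2^l\ge1-2^{h-q}+\sum_{l<h}\epsilon_l2^l\ge\frac12 .$$
The last step is immediate if $h<q$. Otherwise it holds because one of the $q$ digits just below $h$ equals $1$. The projections of these strings are thus $1/2$-separated, so $\Lambda\ge\exp(-48r)/2$.

It follows that $\mathbb E\Lambda\ge\exp(-Cr)$, with $C$ independent of $\delta$. For small $\delta$, the bound (17) is then at most $\mathbb E\Lambda/2$, and so
$$\mathbb E[x_0^2\Lambda]\ge\tfrac12\delta^2r\,\mathbb E\Lambda .$$

Add an independent standard Gaussian coordinate $y$, and let $B_t$ be the union of the $2^n$ symmetric slabs $\{|y-t\langle x,b_\epsilon\rangle|\le t\}$. As $t\to0$, the ratio $\mathbb P(B_t\mid x)/t$ converges boundedly to $\phi(0)2^n\Lambda(x)$. Hence $\mathbb E[x_0^2\mid B_t]\ge\delta^2r/3$ for small $t$. Since $\log n\le Cr$, for every large $k$ we can choose $r\ge c\log\log k$ with $2^n\le k$. Repeating slabs brings their number to $k$. ∎
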